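\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\Var}{Var}

\title{Source-channel separation in unknown networks\\ from one greedy covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agarwal and Mitter that source-channel
separation is optimal over an unknown medium. The setting is theirs: mutually
independent i.i.d.\ sources on finite alphabets, additive distortion, the
probability of excess distortion criterion, common randomness, and no limit on the
delay of the separated sources. One greedy covering supplies both the source code
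and the channel decoder, and the only other tool is a variance bound. No types,
mutual information or rate-distortion theorem are used. At block-length $n$,
separation with extra distortion $\delta$ adds at most $3\Delta/(\delta\sqrt n)$ to
the error probability, where $\Delta$ bounds the distortion of one letter.
\end{abstract}

\noindent\emph{Keywords:} source-channel separation, unknown medium, unicast
networks, greedy covering.

\section{Introduction}\label{Intro}

A digital architecture has two layers. The upper layer turns a source into a
message, and the lower layer delivers the message. A separation theorem says that
a designer who insists on this division gives nothing up. Agarwal and Mitter
\cite{AM} proved such a theorem for a network whose medium is unknown and may have
arbitrary memory. The question in this paper is how little is needed to prove it.

We keep their assumptions:
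\begin{itemize}
\item The sources of different user pairs are independent. Those to be separated
are i.i.d.\ on finite alphabets.
\item Distortion is additive, and a system is judged by the probability that the
average distortion of a block exceeds a given level.
\item The users share randomness, and delay on the separated pairs is not counted.
\end{itemize}

Suppose that some system meets distortion levels $D_a$ for a set of user pairs $a$,
with error probabilities tending to zero. We prove that a separation architecture
then meets the levels $D_a+o(1)$, and hence any levels $D'_a>D_a$. It needs no
knowledge of the medium, uses the same energy and bandwidth, and leaves the
communication of all other pairs unchanged in distribution. This contains the main
theorem of \cite{AM}, which is Theorem~5 there and is paraphrased in Theorem~6. That
theorem also assumes that the rate-distortion function drops strictly from $D_a$ to
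$D'_a$; we do not need this. An example shows that the $o(1)$ cannot in general be
removed.

Earlier proofs compare each layer with the rate-distortion function. We compare the
two layers with each other, through a single inequality about the greedy algorithm.
The complete proof consists of Lemmas~\ref{Greedy} and~\ref{Variance} and
Theorems~\ref{OnePair} and~\ref{Network}, and it quotes no coding theorem.

Section~\ref{Previous} reviews earlier work and Section~\ref{Model} gives the model.
Section~\ref{Spirit} explains the idea and Section~\ref{Definitions} fixes the error
criteria. Section~\ref{Basic} treats one pair of users, and
Section~\ref{Application} treats the network. Section~\ref{Discussion} discusses
rates and gives the example.

\section{Previous Work}\label{Previous}

Separation for a known point-to-point channel is due to Shannon \cite{Shannon}.
Gastpar \cite{Gastpar} proved it for certain networks and showed that it can fail
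for dependent sources. Tian, Chen, Diggavi and Shamai \cite{TCDS} proved it for
independent unicast sources over known networks with finite memory, under expected
distortion.

The proof in \cite{AM} rests on the inverse rate-distortion theorem of Agarwal,
Sahai and Mitter \cite{ASM06}: a black box that reproduces a source within
distortion $D$ can carry bits at every rate below the rate-distortion function
$R(D)$. That theorem is proved by counting joint types, minimizing a divergence, and
using the continuity of $R(D)$ in the source distribution. The rate-distortion
theorem then supplies the source code. From these two papers we take the idea of
building on top of the given system with codewords drawn from the source
distribution. We also take the form of the decoder, which looks for a codeword close
to the output and ignores codewords in a forbidden set. In \cite{ASM06} the
forbidden words are the atypical ones.

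The closest work in aim is the operational proof of \cite{ASM09,AMS13,AM15}, which
also avoids mutual information. It analyzes two random codes, one for each layer,
and matches their error probabilities by permutation symmetry within type classes.
The detailed version \cite{AM15} treats a source that is uniform on one type class.
It needs the equality of two operational rate-distortion functions, which is proved
separately, and it reaches i.i.d.\ sources by a further perturbation argument. Our
proof treats the i.i.d.\ source directly and has none of these steps. Another way to
bound the probability of a distortion ball outside an exceptional set is the tilted
information of Kostina and Verd\'u \cite{KV}. It relies on the optimality conditions
for $R(D)$, which we do not use.

Both of our tools are old. Greedy constructions go back to Feinstein
\cite{Feinstein} in coding and are standard in set covering \cite{Lovasz}. Saito,
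Yagi and Matsushima \cite{SYM} build source codes from the same greedy ordering of
distortion balls, stopped according to the probability covered. Enlarging a set of
small probability to one of large probability is the blowing-up method
\cite{AGK,Marton}; see \cite{Kontoyiannis} for relations between covering and
concentration. We need only its variance form \cite[Chapter~3]{BLM}, which we prove
below. The step that we have not found in earlier work is to use the set covered by
the greedy source code, just before it stops, as the forbidden set of the channel
decoder.

\section{Model of the system}\label{Model}

Each user is attached to a common medium through a modem. The modems may cooperate,
relay and use feedback, and they may depend on the block-length $n$. The medium is
an unknown member of some class. Nothing is assumed about its memory or about the
number of users, which may vary in time.

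Let $\A$ be the set of ordered pairs of users whose communication is to be
separated. For $a=(p,q)\in\A$, user $p$ holds a block $X_a\in\X_a^n$ of i.i.d.\
letters with distribution $P_a$, and user $q$ produces a reproduction
$Y_a\in\Y_a^n$. The alphabets are finite. The sources of the pairs outside $\A$ need
not be i.i.d.

Collect in $W$ all the randomness in the given system other than the blocks $X_a$.
It comprises the other sources, any source letters outside the blocks, the
randomness of the modems, and the initial state and noise of the medium. Let the
\emph{record} $T$ consist of the other sources, all inputs and outputs of the
medium, and all reproductions made by the given modems, each as a function of time.
The sources are independent and are not influenced by the system. Therefore
\begin{equation}\label{Box}
T=\Phi\big((X_a)_{a\in\A},\,W\big),
\qquad\text{where the $X_a$ and $W$ are mutually independent.}
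\end{equation}
The map $\Phi$ and the distribution of $W$ depend on the medium. We use no property
of the system other than (\ref{Box}).

As in the construction of \cite{AM}, a new encoder may buffer its whole source block
before transmission starts, and a new decoder may wait for the whole output. The two
users of each pair in $\A$ share fresh randomness, independent of everything else.

\section{Spirit of the proof: High level}\label{Spirit}

Feed the given system a random codeword that is distributed like the source. The
system cannot tell the difference, so its output $y$ is usually close to the
codeword. Decoding is hard only if the set of words close to $y$ has large
probability, because a wrong codeword may then fall into it. But a set of that kind
is exactly what a source code wants.

So we pick such sets greedily, and stop when $M$ of them cover a small probability
$\eta$. The decoder ignores the words covered by the first $M-1$ sets. What remains
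of any set is then so light that $M-1$ wrong codewords will probably miss it. Thus
$M$ messages can be delivered. The same $M$ sets form a source code that succeeds
with probability at least $\eta$, and a little extra distortion raises this
probability to $1-\eta$. We never need to know the value of $M$.

\section{Distortion, error and separation}\label{Definitions}

We drop the index $a$ when only one pair is involved.

\emph{Notation:} The distortion function is $d:\X\times\Y\to[0,\Delta]$, with
$\Delta>0$. Such a $\Delta$ exists because the alphabets are finite. For $x\in\X^n$
and $y\in\Y^n$ put
\[
\rho(x,y)=\frac1n\sum_{t=1}^n d(x_t,y_t),
\qquad
B_y=\{x\in\X^n:\rho(x,y)\le D\}.
\]
We call $B_y$ the \emph{ball} around $y$. The distribution of the block $X$ is
$\mu=P^n$. The \emph{excess probability} of the given system is
\[
\epsilon=\Pr\big(\rho(X,Y)>D\big).
\]
It depends on $n$ and on the medium.

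\emph{Definition:} A \emph{source code} of size $M$ is a list
$y_1,\dots,y_M\in\Y^n$. It maps $x$ to the least index $i$ that minimizes
$\rho(x,y_i)$, and it maps $i$ back to $y_i$. Its \emph{source error} at level $D'$
is $\Pr(\min_i\rho(X,y_i)>D')$.

\emph{Definition:} A \emph{separation architecture} consists of a source code of
some size $M_a$ for each $a\in\A$, together with modems that accept arbitrary
messages $m_a\in\{1,\dots,M_a\}$ and produce estimates $\hat m_a$ at the
destinations. Its \emph{channel error} for $a$ is the maximum of
$\Pr(\hat m_a\ne m_a)$ over all message vectors $(m_b)_{b\in\A}$. The probability
includes the common randomness. This is the maximal block error criterion of
\cite{AM}. In operation, $m_a$ is the index of $X_a$, and the destination outputs
the word $\hat Y_a$ whose index is $\hat m_a$.

\section{Basic Theorems}\label{Basic}

The first lemma is the heart of the proof. It holds for any finite family of sets
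and any probability distribution.

\begin{lem}\label{Greedy}
Suppose that $0<\eta\le\mu(\bigcup_y B_y)$. Then there are words $y_1,\dots,y_M$ and
a set $S\subseteq\X^n$ such that
\begin{equation}\label{Key}
\mu(B_{y_1}\cup\dots\cup B_{y_M})\ge\eta,
\qquad \mu(S)<\eta,
\qquad (M-1)\,\mu(B_y\setminus S)<\eta\quad\text{for all }y .
\end{equation}
\end{lem}

\begin{proof}
Put $S_0=\emptyset$. As long as $\mu(S_{i-1})<\eta$, choose $y_i$ to maximize
$\mu(B_{y_i}\setminus S_{i-1})$ and put $S_i=S_{i-1}\cup B_{y_i}$. By hypothesis
each step gains positive probability, so no ball is repeated and the process stops,
say after $M\ge1$ steps. Take $S=S_{M-1}$. The first two claims restate the stopping
rule. For any $y$ and $1\le i\le M-1$, the choice of $y_i$ gives
\[
\mu(B_y\setminus S)\le\mu(B_y\setminus S_{i-1})\le\mu(S_i)-\mu(S_{i-1}).
\]
Summing over $i$ gives $(M-1)\mu(B_y\setminus S)\le\mu(S)<\eta$.
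\end{proof}

The second lemma is standard.

\begin{lem}\label{Variance}
Let $F$ be a real function of independent letters $X_1,\dots,X_n$ that changes by at
most $\Delta/n$ when one letter is changed. Then for every $D$ and every $\delta>0$,
\[
\Pr(F\le D)\,\Pr(F>D+\delta)\le\frac{\Delta^2}{n\delta^2}.
\]
\end{lem}

\begin{proof}
Let $F_t=\E[F\mid X_1,\dots,X_t]$. By independence, $F_t$ changes by at most
$\Delta/n$ when $X_t$ is changed, and $F_{t-1}$ is its average over $X_t$. So the
$n$ martingale differences $F_t-F_{t-1}$ have absolute value at most $\Delta/n$.
They are orthogonal, whence $\Var F\le\Delta^2/n$. If $F'$ is an independent copy of
$F$, then
\[
2\Var F=\E(F-F')^2\ge2\delta^2\Pr(F\le D)\Pr(F>D+\delta).\qedhere
\]
\end{proof}

Now consider one pair of users. A \emph{black box} is a map $x\mapsto\phi(x,V)\in
\Y^n$, where the random variable $V$ is independent of the source and of any
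codebook we draw. Its excess probability is $\epsilon=\Pr(\rho(X,\phi(X,V))>D)$.

\begin{thm}\label{OnePair}
Fix $n,P,d,D$ and $\delta>0$, and put $\eta=\Delta/(\delta\sqrt n)$. From these data
alone one can construct a source code of some size $M$, and a decoder for a random
codebook $Z(1),\dots,Z(M)$ of independent words with distribution $\mu$, with the
following properties. For every black box with $\epsilon+\eta\le1$:
\begin{enumerate}
\item the source error at level $D+\delta$ is at most $\eta$;
\item for each $m$, if $Z(m)$ is fed to the box, then the decoder recovers $m$ from
the output and the codebook except with probability at most $\epsilon+2\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
Every black box satisfies $\mu(\bigcup_yB_y)\ge1-\epsilon$. So if
$\mu(\bigcup_yB_y)<\eta$, no box qualifies and we may take any code with $M=1$.
Otherwise take $y_1,\dots,y_M$ and $S$ from Lemma~\ref{Greedy}.

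\emph{Source code.} Use $y_1,\dots,y_M$, and let $F=\min_i\rho(X,y_i)$. Changing one
letter of $X$ changes each $\rho(X,y_i)$, and hence $F$, by at most $\Delta/n$. By
(\ref{Key}), $\Pr(F\le D)\ge\eta$. Lemma~\ref{Variance} gives
$\Pr(F>D+\delta)\le\eta^2/\eta=\eta$.

\emph{Channel code.} On receiving $Y=\phi(Z(m),V)$, output the least $k$ with
$Z(k)\in B_Y\setminus S$, or $1$ if there is none. An error requires one of three
events:
\begin{itemize}
\item $Z(m)\notin B_Y$. This has probability $\epsilon$, since $(Z(m),V)$ is
distributed like $(X,V)$.
\item $Z(m)\in S$. This has probability $\mu(S)<\eta$.
\item $Z(k)\in B_Y\setminus S$ for some $k\ne m$. Each such $Z(k)$ is independent of
$Y$, so this has probability at most $(M-1)\max_y\mu(B_y\setminus S)<\eta$.
\end{itemize}
The three bounds add up to $\epsilon+2\eta$.
\end{proof}

\section{Application: Separation for rate-distortion in networks}
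\label{Application}

We now install these codes on all pairs of $\A$ at once.

\begin{thm}\label{Network}
Consider a system as in Section~\ref{Model} at block-length $n$, with excess
probabilities $\epsilon_a$ at levels $D_a$, $a\in\A$. Let $\delta_a>0$ and
$\eta_a=\Delta_a/(\delta_a\sqrt n)$. There is a separation architecture, obtained by
adding to the given modems codes that do not depend on the medium, such that the
following hold for every medium.
\begin{enumerate}
\item The record $T$ has the same distribution as in the given system, whatever
messages are sent.
\item For each $a\in\A$ with $\epsilon_a+\eta_a\le1$, the source error at level
$D_a+\delta_a$ is at most $\eta_a$, and the channel error is at most
$\epsilon_a+2\eta_a$.
\item For each $a\in\A$,
\[
\Pr\big(\rho_a(X_a,\hat Y_a)>D_a+\delta_a\big)
\le\epsilon_a+\frac{3\Delta_a}{\delta_a\sqrt n}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
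Give each pair $a$ the codes of Theorem~\ref{OnePair}, drawing its codebook $Z_a$
from its fresh common randomness. To send $m_a$, the transmitter feeds $Z_a(m_a)$ to
its given modem in place of $X_a$. The receiver applies the decoder to the output of
its given modem. The decoders feed nothing back.

Fix the message vector. Then $((Z_a(m_a))_{a\in\A},W)$ has the same distribution as
$((X_a)_{a\in\A},W)$, so (\ref{Box}) gives~1.

Next fix $a$ and put $V=(W,(Z_b(m_b))_{b\ne a})$. This variable is independent of
the whole codebook $Z_a$, and it is distributed like $(W,(X_b)_{b\ne a})$. By
(\ref{Box}), pair $a$ therefore faces a black box with excess probability
$\epsilon_a$. Theorem~\ref{OnePair} gives~2.

In operation the messages are functions of the blocks $X_b$, which are independent
of $W$ and of the codebooks. So the channel error bound holds conditionally on these
blocks. Distortion above $D_a+\delta_a$ requires a source error or
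$\hat m_a\ne m_a$, and adding the two bounds gives~3. If $\epsilon_a+\eta_a>1$,
then~3 is trivial.
\end{proof}

Letting $n$ grow gives the theorem of Agarwal and Mitter.

\begin{thm}[Universal separation]\label{Main}
In the model of Section~\ref{Model}, suppose that there are modems for each $n$ with
$\epsilon_a\to0$ for every $a\in\A$ and every medium in the class. Let
$\delta_n\to0$ with $\delta_n\sqrt n\to\infty$; for example, $\delta_n=n^{-1/4}$.
Then there are separation architectures, the same for all media in the class, with
the following properties.
\begin{enumerate}
\item Each source $X_a$, $a\in\A$, is compressed to within $D_a+\delta_n$, and its
index is delivered reliably: the source error and the channel error tend to zero.
\item Channel decoding followed by source decoding gives
$\Pr(\rho_a(X_a,\hat Y_a)>D_a+\delta_n)\to0$. In particular, every level
$D'_a>D_a$ is met, and $\limsup\E\,\rho_a(X_a,\hat Y_a)\le D_a$.
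\item Every user consumes the same energy and bandwidth on the medium as before, for
every $n$.
\item The sources outside $\A$ and their reproductions have the same joint
distribution, and the same delays, as before.
\end{enumerate}
If $\epsilon_a\to0$ uniformly over the class, then the convergence in 1 and 2 is
uniform.
\end{thm}

\begin{proof}
Apply Theorem~\ref{Network} with $\delta_a=\delta_n$, so that $\eta_a\to0$. Its
bounds give 1, 2 and the uniformity; the claim on expectations follows because
$\rho_a\le\Delta_a$. The quantities in 3 and 4 are determined by the distribution of
$T$, which is unchanged.
\end{proof}

\emph{Note:} Additivity and identical distribution were used only to apply
Lemma~\ref{Variance}. Theorems~\ref{OnePair} and~\ref{Network} therefore hold, with
the same proofs, for independent letters with different distributions on a finite
alphabet, and for any block distortion $\rho$ that changes by at most $\Delta/n$
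when one source letter is changed.

\section{Discussion and Conclusion}\label{Discussion}

The proof is complete, and nothing in this section is needed for it. We explain how
rates can be recovered and why some extra distortion must be allowed.

\subsection{Rates}

Let $R(D)$ be the minimum of the mutual information $I(X_1;Y_1)$ subject to
$X_1\sim P$ and $\E\,d(X_1,Y_1)\le D$. Let $D_{\min}=\E\min_{y\in\Y}d(X_1,y)$. We use
two textbook facts \cite{Shannon}, \cite[Chapter~7]{CK}. The function $R$ is
nonincreasing and continuous on $[D_{\min},\infty)$. A source code of size $M$ with
expected average distortion $\bar D$ satisfies $\bar D\ge D_{\min}$ and
$\log_2M\ge nR(\bar D)$.

\begin{cor}\label{Rates}
Take $\delta=n^{-1/4}$ in Theorem~\ref{OnePair}, and suppose that a sequence of
black boxes has $\limsup\epsilon<1$. Then $\liminf\frac1n\log_2M\ge R(D)$. Hence the
channel code carries every rate below $R(D)$ with maximal error at most
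$\epsilon+o(1)$.
\end{cor}

\begin{proof}
For large $n$ we have $\epsilon+\eta\le1$, so the source code has
$\bar D\le D+\delta+\Delta\eta=D+o(1)$. The two facts give the bound on $M$. For a
rate $r<R(D)$, use only the first $\lceil2^{nr}\rceil$ messages.
\end{proof}

This recovers the inverse rate-distortion theorem in the form used in
\cite[Theorem~1]{AM}. It also shows that, for large $n$, any source code of rate
below $R(D)$ can replace the greedy one. Under the hypothesis $R(D')<R(D)$ of
\cite{AM}, one may thus use an ordinary rate-distortion code for the level $D'$.

\subsection{The extra distortion is necessary}

Theorem~5 of \cite{AM} allows levels $D'_a>D_a$, while its high-level paraphrase,
Theorem~6, writes $D_a$ for both architectures. We read the paraphrase in the sense
of the theorem it summarizes. With exactly the same level in the excess distortion
criterion, the statement would be false. In fact, the condition
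$\delta_n\sqrt n\to\infty$ in Theorem~\ref{Main} cannot be replaced by
$\delta_n=c/\sqrt n$ for any constant $c$.

\begin{prop}\label{Slack}
Let the source be uniform on $\{0,1,2\}$, with reproductions in the same alphabet,
Hamming distortion and $D=2/3$. There is a two-user medium over which $\epsilon=0$
is attained for all large $n$, and which has the following property. For any fixed
$c\ge0$, no sequence of separation architectures has both channel error tending to
zero and source error at level $D+c/\sqrt n$ tending to zero.
\end{prop}

\begin{proof}
A Hamming ball of radius $2\ell/3$ fills a fraction of $\{0,1,2\}^\ell$ that tends
to $1/2$, by the central limit theorem. Choose $\ell_0$ so that the fraction is at
least $2/5$ for all $\ell\ge\ell_0$.

The medium stores the ternary inputs of the sender from time $1$ until the receiver
first inputs a stop symbol, at some time $\ell$. If $\ell\ge\ell_0$, it then
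delivers to the receiver, letter by letter, a uniformly random word within distance
$2\ell/3$ of the stored word. All its other outputs are blank. Sending the source
uncoded and stopping at time $n\ge\ell_0$ gives $\epsilon=0$.

Consider any channel code, and fix all the randomness of the modems. The receiver
sees only blanks before stopping, so $\ell$ does not depend on the message. If a
word is delivered, each of its $3^\ell$ values has probability at most
$\frac52 3^{-\ell}$ under every message. The probabilities of correct decoding,
summed over the messages, are therefore at most $5/2$. If no word is delivered, the
sum is at most $1$. The bound $5/2$ survives averaging over the randomness, so the
channel error is at least $1/6$ whenever $M\ge3$.

It remains to exclude source codes with two words $y,y'$, possibly equal. The
indicators of $X_t\ne y_t$ and $X_t\ne y'_t$ have mean $2/3$ and variance $2/9$.
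Their correlation is $1$ if $y_t=y'_t$ and $-1/2$ otherwise. Given any sequence of
such codes, pass to a subsequence along which the fraction of positions with
$y_t=y'_t$ converges. Then
\[
\sqrt n\,\big(\rho(X,y)-\tfrac23,\ \rho(X,y')-\tfrac23\big)
\]
converges in distribution to a centered Gaussian pair with variances $2/9$ and
correlation at least $-1/2$. Both coordinates of this pair exceed $c$ with positive
probability. So the source error does not tend to zero.
\end{proof}

Here $R(D)=0$, so the example does not conflict with Theorem~5 of \cite{AM}.

\subsection{Conclusion}

Separation for independent i.i.d.\ sources over an unknown medium follows from one
observation: each of the first $M-1$ greedy steps gains at least as much probability
as any ball has left afterwards. This lets one integer $M$ serve as the size of both
codes. The argument is not meant to be efficient, since the covering searches all
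reproduction words and the codebook may use exponentially many shared random bits.

\end{document}
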